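# A Short Convergence Proof for Algorithms that Learn Graphs in Financial Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardoso, Ying, and Palomar (2020) introduced three nonconvex ADMM algorithms for learning $k$-component and heavy-tailed graphs. Their main theorem says that, for a sufficiently large penalty, the iterates have a limit point and every limit point is stationary. We give one short proof for all three algorithms. It uses their own condition on the penalty and assumes neither feasibility, nor a constraint qualification, nor bounded multipliers. It also supplies a uniform bound on the iterates, which the original argument needs but does not establish. The penalty condition refers to the iterates themselves, and we show that it cannot be replaced by a threshold depending on the data and the starting point. On an explicit feasible instance, the $k$-component algorithms oscillate forever for every large penalty, so under that reading the theorem is false.

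## 1. Introduction

Graph learning estimates a weighted graph from signals observed at its nodes. When the nodes are financial assets, two features of the model are useful. A rank constraint on the Laplacian splits the assets into $k$ clusters, and a Student-$t$ likelihood accounts for heavy-tailed returns.

Cardoso, Ying, and Palomar (2020), cited below as CYP, combine these features with prescribed node degrees. They solve the resulting problems by the alternating direction method of multipliers (ADMM). Their main theoretical result is subsequential convergence of the $k$-component algorithm $\mathsf{kGL}$ (their Theorem 5), restated for the heavy-tailed algorithms $\mathsf{tGL}$ and $\mathsf{ktGL}$ (their Theorems 6 and 7). The first two versions take four lemmas and two limit arguments, and the details of the third are omitted.

This paper makes three contributions.

1. We prove the three versions together from two lemmas, under the penalty condition of CYP. The descent inequality, which is the longest computation in their proofs, follows at once from strong convexity.
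2. We prove that the multipliers are bounded, by testing the optimality conditions against one connected graph. This closes the main gap in the original argument.
3. We show that "sufficiently large" cannot mean "above some threshold" for $\mathsf{kGL}$ or $\mathsf{ktGL}$, even when the problem is feasible and all degrees equal one.

### 1.1 Notation

Norms and inner products are Euclidean for vectors and Frobenius for matrices, and extend to pairs in the usual way. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/p$. A graph on $p$ nodes is a weight vector $w=(w_{ij})_{i<j}\ge0$. Its Laplacian is $\mathcal Lw$ and its degree vector is $\mathfrak dw$ (Appendix A). The product of the positive eigenvalues of a matrix is written $\det^*$.

## 2. Background and Related Works

Fix $1\le k<p$, a degree vector $d\in\mathbb R^p$ with positive entries, and $\eta\ge0$. The three problems have the form

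$$
\begin{array}{cl}
\underset{\Theta,\ w\ge0,\ V\in\mathbb R^{p\times k}}{\mathsf{minimize}} & f(\mathcal Lw)+\eta\,\mathsf{tr}(V^\top\mathcal Lw\,V)+h(\Theta),\\
\mathsf{subject\ to} & \Theta=\mathcal Lw,\quad \mathfrak dw=d,\quad V^\top V=I .
\end{array}\tag{1}
$$

The loss is Gaussian or Student-$t$:

$$
f(L)=\mathsf{tr}(SL)\qquad\text{or}\qquad f(L)=\frac{p+\nu}{n}\sum_{i=1}^n\log\Big(1+\frac{x_i^\top Lx_i}{\nu}\Big),\quad \nu>2 .
$$

On the positive semidefinite cone, $\nabla f$ is bounded and Lipschitz. Let $\kappa$ be a Lipschitz constant, with $\kappa=0$ in the Gaussian case. There are two choices of $h$:

- *rank-constrained:* $h(\Theta)=-\log\det^*\Theta$, for $\Theta\succeq0$ of rank $p-k$;
- *connected:* $h(\Theta)=-\log\det(\Theta+J)$, for $\Theta+J\succ0$.

| Algorithm | Loss | $h$ |
|---|---|---|
| $\mathsf{kGL}$ | Gaussian | rank-constrained |
| $\mathsf{tGL}$ | Student-$t$ | connected ($\eta=0$, so $V$ plays no role) |
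| $\mathsf{ktGL}$ | Student-$t$ | rank-constrained |

For $\mathsf{ktGL}$ the table follows the text of CYP, whose pseudocode points instead to the connected update. Theorem 1 below covers every combination of $f$ and $h$.

Write $\Lambda=(Y,y)$ for the multipliers and $R=(\Theta-\mathcal Lw,\ \mathfrak dw-d)$ for the residual. The augmented Lagrangian is

$$
L_\rho(\Theta,w,V,\Lambda)=f(\mathcal Lw)+\eta\,\mathsf{tr}(V^\top\mathcal Lw\,V)+h(\Theta)+\langle\Lambda,R\rangle+\tfrac\rho2\|R\|^2 .
$$

Starting from $w^0\ge0$, a matrix $V^0$ with orthonormal columns, and $\Lambda^0=0$, iteration $l\ge1$ computes

$$
\begin{aligned}
\Theta^l&\in\arg\min_\Theta L_\rho(\Theta,w^{l-1},V^{l-1},\Lambda^{l-1}),&
w^l&=\arg\min_{w\ge0}L_\rho(\Theta^l,w,V^{l-1},\Lambda^{l-1}),\\
V^l&\in\arg\min_{V^\top V=I}\mathsf{tr}(V^\top\mathcal Lw^l\,V),&
\Lambda^l&=\Lambda^{l-1}+\rho R^l .
\end{aligned}\tag{2}
$$

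CYP take $w^l$ to be a stationary point of its subproblem. For $\rho>\kappa$ that subproblem is strongly convex, so this agrees with (2).

The $\Theta$-step is explicit. Let $M=\rho\mathcal Lw^{l-1}-Y^{l-1}$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_p$ and orthonormal eigenvectors $\xi_1,\dots,\xi_p$, with ties broken arbitrarily. In the rank-constrained case,

$$
\Theta^l=\sum_{i\le p-k}\theta_i\,\xi_i\xi_i^\top,\qquad \theta_i>0,\qquad \rho\theta_i-1/\theta_i=\gamma_i. \tag{3}
$$

In the connected case, the same formula with $k=0$ and with $M+\rho J$ in place of $M$ gives $\Theta^l+J$.

The proofs in Appendices C.3 and C.4 of CYP proceed through boundedness, descent of $L_\rho$, and passage to the limit. We keep their descent inequality. Three other steps need repair.

- Their induction for boundedness shows that each iterate is finite. It gives no bound uniform in $l$.
- They use $V^{l+1}-V^l\to0$, which can fail because eigenvectors are not unique.
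- They do not exclude a drop in the rank of $\Theta^l$ in the limit.

Convergence guarantees are also stated in the conference paper of Cardoso et al. (2021) and, for a time-varying extension, by Javaheri et al. (2025). Our comparison is with the proofs in CYP, the only ones among these that we have examined.

Several ideas come from the wider literature. Xu et al. (2012) prove stationarity for a nonconvex ADMM by *assuming* that the multipliers are bounded and have square-summable increments. Hong (2016) bounds the augmented Lagrangian from below through differences of squared multiplier norms, as we do in Lemma 3. Testing optimality conditions at an interior feasible point is the classical Slater argument, used for nonconvex augmented Lagrangian methods by Melo et al. (2020). Lemma 4 adapts it to a nonconvex rank constraint. Large-penalty guarantees for two splittings of composite problems, under a subtransversality hypothesis, appear in arXiv:2612.33172. Cycling of the related Douglas–Rachford method on nonconvex sets was shown by Bauschke and Noll (2014). Our proofs invoke none of these results.

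## 3. Interpretations of the Penalty Condition

The theorems of CYP ask for a sufficiently large $\rho$, and their proofs specify what this means. Put

$$
\alpha_l=\|\mathcal L(w^l-w^{l-1})\|^2,\qquad a_l=\alpha_l+\|\mathfrak d(w^l-w^{l-1})\|^2,\qquad q_l=\rho a_l-\kappa\alpha_l .
$$

They require $\rho\ge\kappa$ and, for some $c>1$ and all $l$,

$$
\rho\ \ge\ \frac{\kappa\alpha_l+\big(\kappa^2\alpha_l^2+8c\,a_l\|\Lambda^l-\Lambda^{l-1}\|^2\big)^{1/2}}{2a_l}.
$$

This is the condition in their Appendix C.4, and the case $\kappa=0$ is the one in their Appendix C.3. It says that $a_l\rho^2-\kappa\alpha_l\rho\ge2c\|\Lambda^l-\Lambda^{l-1}\|^2$. Since $\Lambda^l-\Lambda^{l-1}=\rho R^l$, we state it as follows:

$$
\rho>\kappa,\qquad\text{and for some }c>1,\qquad 2c\rho\|R^l\|^2\le q_l\quad\text{for all large }l. \tag{P}
$$

We allow finitely many exceptional iterations. We exclude the endpoint $\rho=\kappa$, as their proof also must in order to deduce $\alpha_l\to0$.

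Read apart from its proof, the theorem might suggest more: that for given data and starting point there is a $\rho_0$ such that every $\rho\ge\rho_0$ works. The two readings differ because the iterates in (P) depend on $\rho$. The next section proves the first reading and refutes the second for $k$-component graphs.

## 4. Convergence Results

### 4.1 Convergence under the penalty condition

Call $(\Theta,w,V,\Lambda)$ *stationary* if $R=0$ and each of $\Theta$, $w$, $V$ globally minimizes $L_\rho$ over its own domain, with the other variables fixed. Such a point satisfies the first-order conditions for $L_\rho$ in every variable. Since $R=0$, these are also the KKT conditions of Problem (1).

**Theorem 1.** *If (P) holds, then the sequence $(\Theta^l,w^l,V^l,Y^l,y^l)$ generated by (2) is bounded. In particular it has a limit point. Every limit point is stationary.*

*Proof.* The argument is given in Appendix B.1. ∎

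*Remark.* The proof also works if (P) is replaced by $\rho>\kappa$ and $\sum_l\|R^l\|^2<\infty$. For these algorithms, the boundedness assumption of Xu et al. (2012) therefore follows from their summability assumption.

### 4.2 $k$-component graphs: no threshold exists

**Theorem 2.** *There are $p$ and $k$, a matrix $S$, observations $x_i$, and a starting point such that, with $d=\mathbf 1$, the rank-constrained Problem (1) is feasible and the following holds. For all $\eta\ge0$, $\nu>2$ and $\rho\ge(1+\eta)p$, every run of $\mathsf{kGL}$ or $\mathsf{ktGL}$ satisfies*

$$
\|\Theta^l-\mathcal Lw^l\|\ge\tfrac12\qquad\text{for all }l\ge1 .
$$

*Hence no limit point is stationary.*

*Proof.* The instance is constructed in Appendix B.2. ∎

## 5. Conclusions

Under the penalty condition of CYP, their three nonconvex convergence theorems follow from one descent lemma and one bound on the multipliers. That condition concerns the whole run and is not checkable in advance. For the $k$-component algorithms, Theorem 2 shows that no threshold on $\rho$ can replace it. We do not address whether a threshold suffices for the connected algorithm $\mathsf{tGL}$ on feasible problems.

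## Appendix A. Definitions

With $e_i$ the standard basis vectors, the Laplacian and degree operators are

$$
\mathcal Lw=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad \mathfrak dw=\sum_{i<j}w_{ij}(e_i+e_j).
$$

Their adjoints are $\mathcal L^*$ and $\mathfrak d^*$, and $(\mathfrak d^*y)_{ij}=y_i+y_j$. The map $\mathcal L$ is injective, and $(\mathcal Lw)\mathbf 1=0$. For $w\ge0$ we have $\mathcal Lw\succeq0$, and $\mathcal Lw+J\succ0$ if the graph is connected.

The one matrix inequality we quote is Fan's (Borwein and Lewis, 2006, Theorem 1.2.1): for symmetric $A,B$ with eigenvalues in decreasing order, $\langle A,B\rangle\le\sum_i\lambda_i(A)\lambda_i(B)$.

It justifies (3). Up to a constant, the $\Theta$-objective is $h(\Theta)+\frac\rho2\|\Theta\|^2-\langle M,\Theta\rangle$. This is at least $\sum_{i\le p-k}\min_{\theta>0}(-\log\theta+\frac\rho2\theta^2-\gamma_i\theta)$, and (3) attains that value. The connected case is the same in the variable $\Theta+J$.

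## Appendix B. Proofs

### B.1 Proof of Theorem 1

Lemma 3 controls the residuals and the primal variables, and Lemma 4 then controls the multipliers. The constants $C$, and those implicit in $O(\cdot)$, do not depend on $l$.

**Lemma 3.** *We have $\sum_l\|R^l\|^2<\infty$ and $w^l-w^{l-1}\to0$, and $(\Theta^l,w^l)$ is bounded.*

*Proof.* Let $\Phi_l$ be the value of $L_\rho$ at the $l$-th iterate. As a function of $w\ge0$, $L_\rho$ remains convex after subtracting $\frac\rho2\|\mathfrak dw\|^2+\frac{\rho-\kappa}2\|\mathcal Lw\|^2$. So the $w$-step lowers it by at least $q_l/2$. The $\Theta$- and $V$-steps do not raise it, and the multiplier step adds $\rho\|R^l\|^2$. By (P), for large $l$,

$$
\Phi_l-\Phi_{l-1}\le-\tfrac12q_l+\rho\|R^l\|^2\le-\tfrac12(1-1/c)\,q_l. \tag{4}
$$

Since $w\ge0$ and $2\sum_{i<j}w_{ij}=\mathbf 1^\top\mathfrak dw$,

$$
\|w^l\|+\|\Theta^l\|\le C(1+\|R^l\|). \tag{5}
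$$

Also $f(\mathcal Lw)\ge-C\|w\|$ and $h(\Theta)\ge-\mathsf{tr}\,\Theta-1$. By (5), the term $\frac\rho2\|R^l\|^2$ absorbs both up to a constant, so

$$
\Phi_l\ \ge\ -C+\langle\Lambda^l,R^l\rangle\ \ge\ -C+\frac{\|\Lambda^l\|^2-\|\Lambda^{l-1}\|^2}{2\rho}.
$$

The increments of a nonnegative sequence cannot tend to $-\infty$, so neither can $\Phi_l$. Now (4) gives $\sum q_l<\infty$, and hence $w^l-w^{l-1}\to0$. Condition (P) gives $\sum\|R^l\|^2<\infty$, and (5) gives boundedness. ∎

If $\sum\|R^l\|^2<\infty$ is assumed instead, the first inequality in (4) already gives $\sum q_l<\infty$. Condition (P) is not used again, which justifies the remark after Theorem 1.

We next record what the first two steps of (2) say about the multipliers. Put

$$
Z^l=\rho\Theta^l-M=Y^l+\rho\mathcal L(w^l-w^{l-1}).
$$

In the rank-constrained case, (3) shows that $Z^l$ has eigenvalue $1/\theta_i$ on $\xi_i$ for $i\le p-k$. Its other eigenvalues are $-\gamma_i\ge-\gamma_1\ge-\rho\theta_1$. In particular, $Z^l\Theta^l$ is an orthogonal projector. In the connected case, $Z^l=(\Theta^l+J)^{-1}$. In both cases $\langle Z^l,\Theta^l\rangle\le p$. Since $Z^l-Y^l\to0$ and $\Theta^l$ is bounded,

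$$
Y^l+CI\succeq0,\qquad\langle Y^l,\Theta^l\rangle\le C. \tag{6}
$$

The matrices $G^l=\nabla f(\mathcal Lw^l)+\eta V^{l-1}(V^{l-1})^\top$ are bounded, and optimality of $w^l$ reads

$$
\mu^l:=\mathcal L^*(G^l-Y^l)+\mathfrak d^*y^l\ge0,\qquad \mu^l_{ij}\,w^l_{ij}=0 . \tag{7}
$$

**Lemma 4.** *The sequence $\Lambda^l$ is bounded.*

*Proof.* Define the nondecreasing sequence $B_l=\big(1+\sum_{j\le l}\|R^j\|^2\|\Lambda^j\|^2\big)^{1/2}$. It suffices to prove $\Lambda^l=O(B_l)$. Indeed, this gives $(1-C\|R^l\|^2)B_l^2\le B_{l-1}^2$, and $\sum\|R^l\|^2<\infty$ then bounds $B_l$.

We will use a connected graph $\bar w$ with $\mathfrak d\bar w=d$. To find one, take a limit point of $w^l$. It has degrees $d$, so no node is isolated. If edges $ij$ and $i'j'$ lie in different components, lower both weights by a small $\varepsilon$ and raise those of $ii'$ and $jj'$ by $\varepsilon$. This keeps the degrees and merges two components. Repeat until the graph is connected.

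*(a) The vector $Y^l\mathbf 1$.* Laplacians annihilate $\mathbf 1$, so

$$
Z^l\mathbf 1=Y^l\mathbf 1=Y^{l-1}\mathbf 1+\rho\Theta^l\mathbf 1,\qquad \|Z^l\Theta^l\mathbf 1\|\le C(1+\|\Lambda^l\|)\|R^l\| .
$$

In the connected case, $Y^l\mathbf 1=\mathbf 1-Z^l\Theta^l\mathbf 1=O(B_l)$. In the rank-constrained case, the projector property gives

$$
\|Y^l\mathbf 1\|^2-\|Y^{l-1}\mathbf 1\|^2\le2\rho\,\mathbf 1^\top Z^l\Theta^l\mathbf 1=2\rho\|Z^l\Theta^l\mathbf 1\|^2 .
$$

Summing yields $Y^l\mathbf 1=O(B_l)$ again.

*(b) The matrix $Y^l$.* By (7),

$$
0\le\langle\mu^l,\bar w-w^l\rangle=\langle G^l,\mathcal L(\bar w-w^l)\rangle+\langle Y^l,\Theta^l\rangle-\langle\Lambda^l,R^l\rangle-\langle Y^l,\mathcal L\bar w\rangle .
$$

With (6), this gives $\langle Y^l,\mathcal L\bar w\rangle\le CB_l$. By (a), the positive semidefinite matrix $Y^l+CI$ therefore has inner product $O(B_l)$ with the fixed positive definite matrix $\mathcal L\bar w+J$. Hence $Y^l=O(B_l)$.

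*(c) The vector $y=y^l$.* By (b) and (7), $y_i+y_j\ge-CB_l$ for all $i\ne j$, and $y_i+y_j=O(B_l)$ whenever $w^l_{ij}>0$. Thus

$$
\langle y,d\rangle=\sum_{i<j}w^l_{ij}(y_i+y_j)-\langle y,\mathfrak dw^l-d\rangle=O(B_l).
$$

For a node $r$, let $b_r=\sum_{j\ne r}d_j-d_r$. This is twice the weight of the edges of $\bar w$ that avoid $r$, so $b_r\ge0$. Moreover,

$$
\sum_{j\ne r}d_j(y_j+y_r)=\langle y,d\rangle+b_ry_r. \tag{8}
$$

If every $b_r$ is positive, (8) gives $y_r\ge-CB_l$ for every $r$. Together with $\langle y,d\rangle=O(B_l)$, this gives $y=O(B_l)$.

It remains to treat the case where some $b_r=0$, so that $\bar w$ is a star. Then (8) gives $y_j=-y_r+O(B_l)$ for all $j\ne r$, and therefore

$$
z_l:=\sum_{j\ne r}y^l_j-y^l_r=-p\,y^l_r+O(B_l).
$$

The increment $z_l-z_{l-1}$ is $2\rho$ times the weight of the edges of $w^l$ that avoid $r$. If it is nonzero, such an edge $ij$ has $y_i+y_j=O(B_l)$, which forces $y_r=O(B_l)$ and $z_l=O(B_l)$. Since $z_0=0$ and $B_l$ is nondecreasing, $z_l=O(B_l)$ for every $l$. Hence $y=O(B_l)$ in this case too. ∎

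*End of the proof of Theorem 1.* The two lemmas bound the whole sequence, since $V^l$ has orthonormal columns. Let it converge to $(\Theta^\star,w^\star,V^\star,\Lambda^\star)$ along a subsequence of indices $l$. By Lemma 3, $R^\star=0$, and $(\Theta,w,\Lambda)$ has the same limit along the indices $l\pm1$.

The numbers $1/\theta_i$ are eigenvalues of the bounded matrices $Z^l$, so the $\theta_i$ stay away from zero. Thus $\Theta^\star$ lies in the domain of $h$, and $h(\Theta^l)\to h(\Theta^\star)$ along the subsequence.

Now pass to the limit in the inequalities that express minimality of $\Theta^l$, $V^l$ and $w^{l+1}$ in (2). The first does not depend on $V$, and the other two involve only $V^l$, which converges. So each of $\Theta^\star$, $V^\star$, $w^\star$ minimizes $L_\rho$ with the other variables fixed. ∎

### B.2 Proof of Theorem 2

The instance is symmetric enough that all iterates share their eigenspaces. The $\Theta$-step then discards two of these eigenspaces in turn.

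**The instance.** Let $v=2^m-1$, where $m$ is a large absolute constant, and put $\delta=v^{-1/2}$. In this proof, the constants in $O(\cdot)$ are absolute. The nodes are two copies of $\mathbb F_2^m\setminus\{0\}$. Set $p=2v$, $k=v$ and $d=\mathbf 1$. Any perfect matching with unit weights is feasible.

Take $S=I$ for $\mathsf{kGL}$, and $n=p$, $x_i=e_i$ for $\mathsf{ktGL}$. In both cases $0\preceq\nabla f\preceq I$ on the positive semidefinite cone, and we may take $\kappa\le1<\rho$.

Divide the pairs of nodes $\{a,b\}$ into three classes:

- $P_+$: opposite copies, with $a\cdot b=0$;
- $P_-$: opposite copies, with $a\cdot b=1$;
- $P_0$: the same copy.

Let $K_\tau$ be the Laplacian of the graph with constant weights on $P_\tau$ and all degrees one. Start from $\mathcal Lw^0=K_+$, with $V^0$ spanning its bottom $k$ eigenvectors.

The $v\times v$ matrix $H_{ab}=(-1)^{a\cdot b}$ satisfies $H\mathbf 1=-\mathbf 1$ and $H^2=(v+1)I-\mathbf 1\mathbf 1^\top$. So the orthogonal complement of $\mathbf 1$ in $\mathbb R^p$ is the orthogonal sum of

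$$
E_\pm=\{(z,\pm Hz/\sqrt{v+1}):z\perp\mathbf 1\},\qquad E_0=\mathbb R(\mathbf 1,-\mathbf 1),
$$

with $\dim E_\pm=v-1$. For a sign $\sigma$, let $[\beta_1,\beta_2,\beta_3]_\sigma$ denote the matrix that annihilates $\mathbf 1$ and has these eigenvalues on $E_\sigma$, $E_{-\sigma}$, $E_0$. The bipartite adjacency matrix of $P_\pm$ is $(\mathbf 1\mathbf 1^\top\pm H)/2$, which gives

$$
K_\sigma=[1-s_\sigma,\ 1+s_\sigma,\ 2]_\sigma,\qquad K_0=\big[\tfrac v{v-1},\tfrac v{v-1},0\big]_\sigma,\qquad s_\pm=\frac{\sqrt{v+1}}{v\mp1}\in[\delta/2,\,2\delta].
$$

**Symmetry.** Let $A\in GL_m(\mathbb F_2)$ act as $A$ on the first copy and as $A^{-\top}$ on the second. Together with the exchange of the copies, these maps generate a group that is transitive on the nodes and on each class. The data and the starting point are invariant, and the $w$-step has a unique solution.

We will see that the $k$ smallest eigenvalues are strictly separated from the rest in every $\Theta$- and $V$-step. So $\Theta^l$, $w^l$, $V^l(V^l)^\top$ and $\Lambda^l$ are uniquely determined and invariant. We may therefore write

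$$
\mathfrak dw^l=t_l\mathbf 1,\qquad y^l=\rho u_l\mathbf 1,\qquad u_l=u_{l-1}+t_l-1 .
$$

Here $t_0=1$ and $u_0=0$. Put $t_{-1}=1$ and $g_l=2t_l-t_{l-1}$. Also put $X^l=\Theta^l+Y^{l-1}/\rho$, so that $Y^l/\rho=X^l-\mathcal Lw^l$.

**Claim.** *Let $\sigma=+$ for odd $l$ and $\sigma=-$ for even $l$. For every $l\ge1$:*

*(i) $\ker\Theta^l=\mathbb R\mathbf 1\oplus E_\sigma$, and $X^l=[t_{l-2}-t_{l-1},\ t_{l-1},\ 2t_{l-1}]_\sigma$ up to errors of at most $7\delta$, $4\delta$, $4\delta$ in the three entries.*

*(ii) $\mathcal Lw^l=t_lK_\sigma$, with $|t_l-1|\le0.3$ and $|u_l+\frac12|\le0.3$.*

We argue by induction, using two observations. First, the bounds on $t_j$ and $t_{j-1}$ imply $g_j\ge0.1$. Second, if a retained eigenvalue $\gamma_i$ in (3) is positive, then $\theta_i\ge\rho^{-1/2}$, and so

$$
0<\theta_i-\gamma_i/\rho=1/(\rho\theta_i)\le\delta. \tag{9}
$$

For $l=1$ we have $M=\rho K_+$, and (i) follows from (9).

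*From (i) to (ii).* By invariance, $\mathcal Lw^l=\sum_\tau c_\tau K_\tau$ with $c_\tau\ge0$ and $\sum_\tau c_\tau=t_l$. Pairing (7) with the weight vector of $K_\tau$ gives

$$
\varphi_\tau:=\langle X^l-\mathcal Lw^l-G^l/\rho,\ K_\tau\rangle\le p\,u_l,\qquad\text{with equality if }c_\tau>0. \tag{10}
$$

Here $0\le\langle G^l,K_\tau\rangle/\rho\le(1+\eta)p/\rho\le1$. The spectra above and (i) give, for each $\tau$,

$$
\varphi_\tau/p=\tfrac12t_{l-2}-t_l+O(\delta(1+t_l)).
$$

If $t_l=0$, then $\varphi_\tau>0>u_l$, contradicting (10). So equality holds in (10) for some $\tau$. Solving it with $u_l=u_{l-1}+t_l-1$ yields

$$
\begin{aligned}
t_l-1&=\tfrac14(t_{l-2}-1)-\tfrac12\big(u_{l-1}+\tfrac12\big)+O(\delta),\\
u_l+\tfrac12&=\tfrac14(t_{l-2}-1)+\tfrac12\big(u_{l-1}+\tfrac12\big)+O(\delta).
\end{aligned}
$$

The right sides have absolute value at most $0.25+O(\delta)$ for $l=1$, and at most $0.225+O(\delta)$ afterwards. This proves the bounds in (ii).

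Next write $X^l-\mathcal Lw^l=[\beta_1,\beta_2,\beta_3]_\sigma$. These entries are $O(1)$, and $\beta_2-\beta_1=g_{l-1}+O(\delta)\ge0.05$. For both classes $\tau\ne\sigma$, the spectra give

$$
\varphi_\sigma-\varphi_\tau\ge(v-1)s_\sigma(\beta_2-\beta_1)-O(1)>0,
$$

because $(v-1)s_\sigma$ has order $\sqrt v$. By (10), $c_\tau=0$ for these classes, so $\mathcal Lw^l=t_lK_\sigma$. The $V$-step selects $\mathbb R\mathbf 1\oplus E_\sigma$, with a strict eigenvalue gap.

*From step $l$ to (i) at step $l+1$.* The next $\Theta$-step uses

$$
M/\rho=2\mathcal Lw^l-X^l=\big[\,g_l+g_{l-1}+O(\delta),\ \ g_l+O(\delta),\ \ 2g_l+O(\delta)\,\big]_\sigma .
$$

All three entries are positive, and the middle one is strictly the smallest. So the step discards exactly $\mathbb R\mathbf 1\oplus E_{-\sigma}$.

On $E_{-\sigma}$, the matrix $X^{l+1}$ equals $X^l-\mathcal Lw^l$. Its eigenvalue there is $t_{l-1}-t_l$, with error at most $4\delta+2.6\delta\le7\delta$. On $E_\sigma$ and $E_0$, (9) shows that its eigenvalues are within $\delta$ of those of $\mathcal Lw^l$, hence within $4\delta$ of $t_l$ and $2t_l$. This is (i) for $l+1$, and the claim follows.

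Finally, $\Theta^l$ vanishes on $E_\sigma$, where $\mathcal Lw^l$ has eigenvalue $t_l(1-s_\sigma)\ge\frac12$. Thus $\|\Theta^l-\mathcal Lw^l\|\ge\frac12$ for every $l\ge1$. Stationarity with respect to $Y$ requires $\Theta=\mathcal Lw$, so no limit point is stationary. ∎
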